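# Five Conditioning Variables: The Exact Limit of Fixed-Order Pairwise Cumulant Tests in Linear Models with Gaussian Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian measurement error invalidates the partial correlation test but leaves higher-order cumulants unchanged. Zhang et al. (2025) therefore proposed to test conditional independence in linear non-Gaussian models using cumulants of pairs of the queried variables. We determine how far this approach can go. Consider any function of these pairwise cumulants, up to a fixed order, that must decide d-separation in every DAG at almost all parameters. We prove that such a test exists if and only if the conditioning set has at most five variables. Without covariances, the limit is three. The lower bounds come from explicit graphs in which a confounder is invisible to pairwise cumulants. The matching upper bounds are population-level results that use orders up to 16.

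## 1 Introduction

A conditional independence (CI) test decides whether $X_i$ and $X_j$ remain dependent once a set $X_S$ is known. Constraint-based causal discovery is built from such tests [Spirtes *et al.*, 2000]. In a linear model with generic parameters, partial correlation decides the corresponding d-separation. It needs only statistics of pairs, however large $S$ is.

Measurement error of unknown variance corrupts the diagonal of the covariance matrix, and partial correlation then fails. Several works turn to non-Gaussianity instead. [Zhang *et al.*, 2018] uses overcomplete independent component analysis (ICA), and [Dai *et al.*, 2022] uses independence of linear combinations. For Gaussian errors, [Zhang *et al.*, 2025] keeps the pairwise form of partial correlation and replaces each covariance with a higher-order cumulant of the same pair. Their Theorem 1 states that a rank test on this matrix decides CI for every $S$.

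That statement already fails on a four-vertex graph (Sec. 3.1). One could still hope to repair it with other pairwise cumulants, several orders, or a statistic other than rank. In this paper, we determine exactly when a repair exists.

Our contributions, all for generic parameters and cumulants of bounded order, are as follows:

- We show that no test based on pairwise cumulants of the queried variables is correct on all DAGs when $|S|\ge6$. Without covariances, this holds for $|S|\ge4$.
- We construct a correct test for every smaller conditioning set, so both thresholds are exact.
- We deduce that, under arbitrary unmeasured confounding, pairwise cumulants determine all d-separations among $p$ measured variables if and only if $p\le7$.

## 2 Measurement Error Model and Pairwise Tests

We use the model of [Zhang *et al.*, 2025].

**Definition 1** (LiNGMME). *Let $G$ be a DAG. The hidden and measured variables satisfy*
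$$X_v=\sum_{u\to v}b_{vu}X_u+n_v,\qquad \tilde X_v=X_v+\varepsilon_v .$$
*All $n_v$ and $\varepsilon_v$ are centered and mutually independent. The $n_v$ are non-Gaussian, and the $\varepsilon_v$ are Gaussian with unknown variances.*

Nonzero measurement loadings can be absorbed by rescaling the $X_v$. Fix a query $(i,j,S)$ and put $O=S\cup\{i,j\}$. The graph may have any number of further vertices.

**Definition 2** (Pairwise test). *A pairwise test of order $K$ is a Borel function, with values "accept" and "reject", of the population cumulants*
$$\mathrm{cum}(\tilde X_b,\dots,\tilde X_b,\tilde X_c,\dots,\tilde X_c),\qquad b,c\in O,$$
*of orders $2,\dots,K$. It is* higher-order *if it ignores order 2.*

The parameters are the edge weights, the positive error variances, and the cumulants $(\kappa_{v,2},\dots,\kappa_{v,K})$ of each $n_v$. These cumulant vectors range over the interior of the set of attainable values. As usual under faithfulness, we identify CI with d-separation.

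**Definition 3** (Correctness). *A test is* correct on $G$ *if, for Lebesgue-almost all parameters, it accepts exactly when $S$ d-separates $i$ and $j$ in $G$.*

The *column* of a vertex $v$ is the vector $a^v\in\mathbb R^O$ of its total effects. Thus $a^v_b$ sums the weight products of the directed paths from $v$ to $b$. Apart from variances, the measured cumulants are
$$\mathrm{cum}(\tilde X_{b_1},\dots,\tilde X_{b_k})=\sum_v\kappa_{v,k}\,a^v_{b_1}\cdots a^v_{b_k}.\tag{1}$$
Weights are *generic* if they are algebraically independent over $\mathbb Q$, as almost all are. A *form* is a homogeneous polynomial, and $e_b$ is a unit vector.

**Objective.** We seek the values of $|S|$ for which some pairwise test is correct on every DAG.

## 3 Limits of Pairwise Tests Under Measurement Error

We first revisit the cumulant rank test (Sec. 3.1). We then give graphs that defeat all pairwise tests of a given order (Sec. 3.2).

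### 3.1 Cumulant Rank Test

At order four, the test of [Zhang *et al.*, 2025] uses the matrix with entries $\mathrm{cum}(\tilde X_b,\tilde X_b,\tilde X_c,\tilde X_c)$. It accepts when the submatrix with rows $\{i\}\cup S$ and columns $\{j\}\cup S$ has rank $|S|$.

**Illustrative Example.** Take $i\to1\to j$ and $i\to2\to j$, with path weights $\alpha$ and $\beta$. The set $S=\{1,2\}$ separates $i$ and $j$. By (1), the determinant of the submatrix is
$$\kappa_{i,4}\kappa_{1,4}\kappa_{2,4}\big((\alpha+\beta)^2-\alpha^2-\beta^2\big),$$
which is generically nonzero. The test therefore rejects a true CI relation.

### 3.2 Confounders Invisible to Pairwise Cumulants

Write $L_v=\sum_b a^v_bt_b$. By (1), the cumulants of order $k\ge3$ are, up to constants, the coefficients of $\sum_v\kappa_{v,k}L_v^k$. Write $f\equiv g$ if every monomial of $f-g$ involves at least three variables. A pairwise test cannot distinguish such forms.

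**Example 1** (Hiding a confounder at order three). Take the edges $1,2\to j$ and $3,4\to i$ with unit weights. Add four roots that point to $(i,1,2)$ with weights $(1,\sigma_1,\sigma_2)$, where $\sigma_1,\sigma_2=\pm1$. Then
$$\tfrac18\sum_{\sigma}\sigma_1\sigma_2\,(t_i+\sigma_1L_1+\sigma_2L_2)^3=3t_i(t_1+t_j)(t_2+t_j)\equiv3t_it_j^2 .$$
Four similar roots that point to $(j,3,4)$ give $3t_i^2t_j$. The noises $n_i$ and $n_j$ give $t_i^3$ and $t_j^3$. Changing third cumulants can thus imitate $(t_i+t_j)^3$, the contribution of a common cause of $i$ and $j$. Yet $\{1,2,3,4\}$ separates $i$ and $j$.

The table defines two pairs of graphs. Each root family consists of $28K$ parentless vertices, all with the listed children.

| | Pair I | Pair II |
|---|---|---|
| $S$ | $\{1,\dots,4\}$ | $\{1,\dots,6\}$ |
| Edges of $G_0$ within $O$ | $1,2\to j$ and $3,4\to i$ | $1,2,3,4\to i$ and $5,6\to4$ |
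| Children of root family A | $i,1,2$ | $i,5,6$ |
| Children of root family B | $j,3,4$ | $j,1,2,3,4$ |
| $G_1$ adds a root $h$ with children | $i,j$ | $i,4$ |

For larger $|S|$, add isolated vertices to $S$.

**Theorem 1** (Lower bounds). *Let $K\ge3$. In both pairs, $S$ d-separates $i$ and $j$ in $G_0$ but not in $G_1$.*

1. *For Pair I ($|S|\ge4$), every higher-order pairwise test of order $K$ that is correct on $G_0$ wrongly accepts at almost all parameters of $G_1$.*
2. *For Pair II ($|S|\ge6$), every pairwise test of order $K$ that is correct on $G_0$ wrongly accepts on a positive-measure set of parameters of $G_1$.*

The graphs have at most $56K+|S|+3$ vertices. For fixed $|S|$ beyond the threshold, correctness on all DAGs with at most $n$ vertices therefore requires order $\Omega(n)$.

**Remark 1.** The obstruction needs both measurement error and the restriction to pairs. If the error variances are known, partial correlation applies. If triples are allowed, one can use the standard ICA matrix [Cardoso, 1989; Arora *et al.*, 2012]
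$$\sum_{d\in O}\mathrm{cum}(\tilde X_b,\tilde X_c,\tilde X_d,\tilde X_d)=\sum_v\kappa_{v,4}\|a^v\|^2a^v_ba^v_c .$$
This is the hidden covariance matrix with the noise variances replaced by other free parameters, so the same minors vanish generically.

## 4 A Pairwise Test for Small Conditioning Sets

Our test rests on a geometric description of d-separation.

There is a unique finest direct-sum decomposition of $\mathbb R^S$ whose summands contain all restricted columns $a^v_S$. We call its summands *blocks*. They are spanned by the connected components of the vector matroid [Oxley, 2011]. A column $w$ is a *column of the block* $C$ if $w_S\in C\setminus\{0\}$.

**Definition 4** (Candidate). *Choose for each block $C$ a target $\tau_C\in\{i,j\}$ and a linear form $\lambda_C$ on $C$. The resulting candidate is*
$$Z=\mathbb Re_i\cup\mathbb Re_j\cup\bigcup_C\{x\in\mathbb R^O: x_S\in C,\ x_{\tau_C}=\lambda_C(x_S)\}.$$

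**Lemma 1** (Geometry of d-separation). *For generic weights, the following are equivalent.*

1. *$S$ d-separates $i$ and $j$.*
2. *There is a decomposition $\mathbb R^O=V\oplus V'$ with $e_i\in V$, $e_j\in V'$ and all columns in $V\cup V'$.*
3. *Some candidate contains all columns.*

Call a form *observable* if each of its monomials involves at most two variables and, in degree 2, it has no square terms. For an observable $F$ of degree $k$, equation (1) shows that
$$\langle F\rangle=\sum_v\kappa_{v,k}F(a^v)$$
is a known linear combination of pairwise cumulants.

A *constraint* of a set $Z$ is an observable form of degree $2,\dots,16$ that vanishes on $Z$. We say that $Z$ *fits* if $\langle F\rangle=0$ for all its constraints. A *splitting* of $\mathbb R^m$, for a given order of the coordinates, is a pair of subspaces spanned by complementary sets of columns of a unit lower triangular matrix.

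> **Algorithm 1** (Pairwise CI test)
>
> 1. Find all splittings $(U,U')$ of $\mathbb R^S$, in any coordinate order, such that $U\cup U'$ fits.
> 2. Take the minimal nonzero subspaces found as the blocks. Reject if $\mathbb R^S$ is not their direct sum.
> 3. Accept if and only if some candidate fits.

Each step is a first-order statement over the reals, so the acceptance region is semialgebraic.

**Theorem 2** (Upper bounds). *For $|S|\le5$, Algorithm 1 is correct on every DAG. For $|S|\le3$, it remains correct when constraints of degree 2 are omitted.*

**Remark 2.** Theorem 2 concerns exact cumulants. We do not claim that order 16 is minimal or that the test is efficient in finite samples.

## 5 Application to Causal Structure Learning

If all variables are measured and every vertex has at most five parents, the PC algorithm needs only conditioning sets of size at most five [Spirtes *et al.*, 2000]. With Algorithm 1 as its test, it then returns the Markov equivalence class at almost all parameters. With unmeasured variables, we obtain an exact limit.

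**Corollary 1.** *Suppose only $p$ of the hidden variables are measured. Pairwise cumulants of some fixed order determine all d-separations among them, in every DAG and at almost all parameters, if and only if $p\le7$. Without order 2, this holds if and only if $p\le5$.*

*Proof.* The conditioning sets have sizes $0,\dots,p-2$. Apply Theorems 1 and 2. ∎

## 6 Related Works

The closest work is [Zhang *et al.*, 2025]. [Sajadi, 2026] tests CI under measurement error given an external bound on the signal-to-noise ratio. Vanishing minors are characterized for covariances in [Sullivant *et al.*, 2010] and for cumulant tensors in [Robeva and Seby, 2021]. For latent confounding, [Cai *et al.*, 2023] uses cumulants under structural assumptions, and [Schkoda *et al.*, 2024] uses pairwise cumulants whose order grows with the number of confounders. Our constraints use linear forms that cancel a group of sources, as in [Dai *et al.*, 2022]. We know of no earlier threshold on the conditioning set for pairwise cumulant tests.

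## 7 Conclusion

In the LiNGMME, fixed-order pairwise cumulants of the queried variables generically decide d-separation on all DAGs exactly up to five conditioning variables, or three without covariances. Beyond that, a test must use other statistics, further variables, an order that grows with the graph, or restrictions on the model. Finite-sample tests below the thresholds remain to be developed.

## Appendix A: Proof of Lemma 1

Let $\Sigma=\sum_v\kappa_{v,2}a^v(a^v)^\top$ and $[x,y]=x^\top\Sigma^{-1}y$. It is standard that $S$ d-separates $i$ and $j$ exactly when $[e_i,e_j]$ vanishes identically in the weights and variances [Sullivant *et al.*, 2010, Sec. 2.1]. Fix generic weights and regard brackets as rational functions of the variances.

(1⇒2) If $[x,y]=0$, differentiation in $\kappa_{v,2}$ gives $[x,a^v][a^v,y]=0$. Let $I=\{u:[e_i,a^u]\ne0\}$. For $u\in I$ and $v\notin I$, it follows that $[a^u,e_j]=0$ and $[a^u,a^v]=0$. The columns span $\mathbb R^O$. Hence $V=\mathrm{span}(a^u:u\in I)$ and $V'=\mathrm{span}(a^v:v\notin I)$ are orthogonal complements for the bracket. Since $e_i\perp V'$ and $e_j\perp V$, we have $e_i\in V$ and $e_j\in V'$.

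(2⇒1) $\Sigma$ is block diagonal in a basis adapted to $V\oplus V'$, so $[e_i,e_j]=0$.

(2⇒3) The projections $U,U'$ of $V,V'$ to $\mathbb R^S$ are complementary and contain all restricted columns, so they are sums of blocks. Moreover, $V=\{x_S\in U,\ x_j=\lambda(x_S)\}$ for a linear form $\lambda$, and symmetrically for $V'$. Restrict these forms to the blocks.

(3⇒2) Let $V$ be spanned by $e_i$ and the pieces of the candidate with target $j$. Define $V'$ symmetrically. ∎

## Appendix B: Proof of Theorem 1

In $G_0$, every path from $i$ to $j$ uses one of the listed edges within $O$. The tail of that edge is a non-collider in $S$, so the path is blocked. In $G_1$, the path $i\leftarrow h\to j$ is open for Pair I. For Pair II, $i\leftarrow h\to4\leftarrow u\to j$ is open for any $u$ in family B.

Fix generic weights. For $3\le k\le K$, let $R_k$ be the span, modulo $\equiv$, of the powers $L_v^k$ with $v\in G_0$.

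The form $L_v$ of a root is a generic combination of the forms of its children. The $k$-th powers of all such combinations span all degree-$k$ forms in the children's $L_c$. At most eight variables occur, so modulo $\equiv$ this space has dimension at most $8+28(k-1)\le28K$. The $28K$ generic roots therefore span it. We now show that $L_h^k\in R_k$.

**Pair I.** Rescale variables so that $L_1\propto t_1+t_j$ and $L_2\propto t_2+t_j$. For $r\ge1$ and $s=k-r\ge2$, family A gives
$$t_i^r(t_1+t_j)(t_2+t_j)^{s-1}\equiv t_i^rt_j^s.\tag{2}$$
Family B likewise gives $t_i^st_j^r$. Also $t_i^k,t_j^k\in R_k$. Since $k\ge3$, these are all the degree-$k$ monomials in $t_i,t_j$, so $L_h^k\in R_k$.

**Pair II.** Rescale so that $L_c\propto y_c=t_c+t_i$ for $c\le4$, and so that $L_i,L_5,L_6$ span the same space as $t_i,\ t_5+t_4,\ t_6+t_4$. As in (2), $R_k$ contains $t_i^k$ and $t_i^{k-s}t_4^s$ for $2\le s\le k-1$.

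For $\{c,c',c''\}=\{1,2,3\}$ and $1\le s\le k-2$, family B gives
$$(y_c-y_4)^s\,y_{c'}\,y_{c''}^{\,k-s-1}\equiv\big(t_c^s+(-t_4)^s\big)t_i^{k-s}.$$
Hence $R_k$ contains $(t_c-t_4)t_i^{k-1}$, and also $t_c^st_i^{k-s}$ for $2\le s\le k-2$. Family B further gives
$$y_1y_2y_3^{k-2}\equiv t_i^k+\big(t_1+t_2+(k-2)t_3\big)t_i^{k-1}+\sum_{s=2}^{k-2}\tbinom{k-2}{s}t_3^st_i^{k-s}.$$
Subtracting known elements leaves $k\,t_4t_i^{k-1}\in R_k$. Expanding $y_4^k$ then gives $t_4^k\in R_k$. So $R_k$ contains all degree-$k$ forms in $t_i,t_4$, including $L_h^k$.

In degree 2, $L_h^2$ is a combination of $t_i^2$, $y_4^2$ and $t_4^2$. These are supplied by the variances of $n_i$, $n_4$ and $\varepsilon_4$.

**Conclusion.** Fix also the cumulants of $n_h$. In both pairs, deleting $h$ and translating the remaining noise parameters by a fixed vector preserves the input of the test. Translations preserve null sets.

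Any vector $(\kappa_3,\dots,\kappa_K)$ is admissible for all large $\kappa_2$. Indeed, adding a small polynomial on $[-1,1]$ to the normal density moves finitely many moments freely, and one can then rescale. A higher-order test that is correct on $G_0$ thus accepts for almost all real values of the weights and higher cumulants. By Fubini's theorem, it accepts almost everywhere on $G_1$. This proves part 1.

For Pair II, the translation can be chosen to tend to zero with the two weights of $h$. When these are small, it maps a nonempty open set of admissible parameters to admissible parameters. The test accepts almost everywhere on that set, and Fubini's theorem gives part 2. ∎

## Appendix C: Proof of Theorem 2

Fix generic weights. By Fubini's theorem, it suffices to prove correctness for almost all noise cumulants $\kappa$.

### C.1 Tools

A constraint $F$ *detects* $w$ if $F(w)\ne0$. Let $\rho_k(Z)$ be the dimension of the space of vectors $(F(a^v))_v$, as $F$ ranges over the degree-$k$ constraints of $Z$. A family of sets is *negligible* if, for almost all $\kappa$, none of its members fits.

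**Lemma 2.** *A semialgebraic family with parameter dimension at most $r$ is negligible if $\sum_k\rho_k>r$ for each member.*

*Proof.* Different degrees involve different coordinates of $\kappa$. Each member therefore fits on a linear space of codimension $\sum_k\rho_k>r$. The union of these spaces is semialgebraic and has positive codimension. ∎

In particular, a family of dimension at most 6 is negligible if each member detects a column in all seven degrees $4,6,\dots,16$.

**Lemma 3.** *Let $(V,V')$ be a splitting of $\mathbb R^m$.*

(a) *If $m=4$, $\dim V=2$ and $k\ge3$, any degree-$k$ forms on $V$ and on $V'$ are the restrictions of a single observable form.*

(b) *Suppose $m\le5$, or one of $V,V'$ is spanned by vectors with disjoint supports. Then constraints of $V\cup V'$ detect every $w\notin V\cup V'$ in each degree $k=4,6,\dots,16$.*

*Proof.* The last unit vector lies in $V$ or $V'$, and deleting the last coordinate leaves a splitting $(\bar V,\bar V')$.

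(a) Say $V=\mathrm{span}(y,e_4)$, with $y_4=0$ and $y_a=1$ for some $a$. Then $V'$ projects bijectively onto a plane $\{\ell=0\}\subset\mathbb R^3$, where $\ell(y)=1$. Match the given form on $V$ by a form in $x_a,x_4$. Correct it on $V'$ by a form in two of $x_1,x_2,x_3$. On $V$, this correction adds some $\gamma x_a^k$. Subtracting $\gamma x_a^{k-1}\ell$ removes it without affecting $V'$.

(b) Suppose $V$ is spanned by vectors with disjoint supports. It is then defined by equations $x_b=cx_a$, and $w$ violates one of them. Choose a linear $\ell$ that vanishes on $V'$ but not at $w$. As $k-1$ is odd, $(x_b^{k-1}-c^{k-1}x_a^{k-1})\ell$ detects $w$.

Now let $m\le5$ and $e_m\in V$. The previous case applies unless $m=5$ and $\dim\bar V=\dim\bar V'=2$. If $\bar w\notin\bar V\cup\bar V'$, use the case $m=4$. Otherwise $\bar w\in\bar V'\setminus\{0\}$. Write $V'$ as the graph $x_5=\lambda(\bar x)$ over $\bar V'$, so that $w_5\ne\lambda(\bar w)$. Choose a linear $\ell$ that vanishes on $\bar V$ but not at $\bar w$. By (a), some observable $H$ equals $0$ on $\bar V$ and $\lambda^{k-1}\ell$ on $\bar V'$. Then $x_5^{k-1}\ell-H$ is a constraint that detects $w$. ∎

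**Lemma 4.** *Let $(V,V')$ be a splitting with last coordinate $i$ and $e_i\in V$. Let $w=y+\delta e_i$, with $y\in V'$ and $\delta\ne0$. Suppose no quadratic constraint of $V\cup V'$ detects $w$. Then for each $b\ne i$ with $w_b\ne0$, $V'$ contains $e_b+\gamma e_i$ for some $\gamma\ne0$.*

*Proof.* Quadratic constraints are the quadrics that vanish on $V$, $V'$ and all unit vectors. By duality, $ww^\top+D=M+M'$, where $D$ is diagonal and $M,M'$ are symmetric with ranges in $V,V'$.

Let $\Pi$ be the projection onto $V'$ along $V$. It is lower triangular, and $\Pi e_i=0$. Since $\Pi(ww^\top+D)=M'$, the matrix $\delta ye_i^\top+\Pi D$ is symmetric.

Its $(b,i)$ and $(i,b)$ entries give $\Pi_{ib}D_{bb}=\delta w_b\ne0$. For $c\ne b,i$, symmetry gives $\Pi_{cb}D_{bb}=\Pi_{bc}D_{cc}$. One side is zero by triangularity, so $\Pi_{cb}=0$. Thus $\Pi e_b=\Pi_{bb}e_b+\Pi_{ib}e_i\in V'$, and $\Pi_{bb}\ne0$ because $e_i\notin V'$. ∎

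Order $S$ causally. The vectors $a^v_S$ with $v\in S$ form a unit triangular basis. A block $C$ is spanned by those it contains, say those of $v_1<\dots<v_q$. The functions $z_t=x_{v_t}$ are then coordinates on $C$.

**Lemma 5** (Genericity).

(a) *If, for some choice of signs, $\pm w_i$ is a linear function of $w_S$ on the columns of a block, then so is $w_i$.*

(b) *Let $p<v$ in $S$, $o\in O\setminus\{v\}$ and $\mu\mu'\ne0$. Let $u,w$ be columns with $u_pw_p\ne0$. The following cannot all hold:*
$$\mu'=\pm a^v_o,\qquad \mu u_p+\mu'u_v=\pm u_o,\qquad \mu w_p=\mu'w_v.$$

*Proof.* (a) If $w_i$ is not linear, some $q+1$ columns of the block have a nonzero minor in rows $v_1,\dots,v_q,i$. By the Lindström–Gessel–Viennot lemma, this minor is a signed sum over vertex-disjoint path systems (see [Sullivant *et al.*, 2010]). Giving weight 1 to the edges of one such system and 0 to all others produces a permutation matrix. The minor therefore remains a nonzero polynomial after any sign changes of its entries.

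(b) The equations force $a^v_ow_v\ne0$ and
$$a^v_o(w_vu_p+w_pu_v)=\pm w_pu_o.$$
By genericity, this is a polynomial identity. Path polynomials have nonnegative coefficients, so the sign is $+$. Write $u_o=u_va^v_o+c$, where $c$ sums the paths that avoid $v$. Then $a^v_ow_vu_p=w_pc$. The left side is nonzero, and each of its monomials contains an edge leaving $v$. No monomial on the right does, since $v$ is not an ancestor of $p$. ∎

### C.2 Reduction to One Block

Splittings of $\mathbb R^S$ form a family of dimension at most 6. Indeed, column reduction within each side leaves $\dim U\cdot\dim U'\le6$ free entries. By Lemmas 2 and 3(b), those that miss a restricted column are negligible. The others always fit, and they are exactly the pairs of complementary sums of blocks. So Algorithm 1 finds the true blocks.

Under d-separation, it accepts by Lemma 1. **Assume from now on that $i$ and $j$ are d-connected.** We must show that the candidates are negligible. Fix the targets, which leaves at most five parameters.

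Each candidate lies in the union $V\cup V'$ built in the proof of (3⇒2). This pair is a splitting of $\mathbb R^O$ in the order $(S,j,i)$, and it misses a column. If $|S|\le3$, Lemmas 2 and 3(b) finish the proof without degree 2. This proves the second assertion of the theorem.

Call a column $w$ *direct* if $w_S=0$ and $w_iw_j\ne0$. Call a column of $C$ *bad* if $w_{\tau_C}\ne\lambda_C(w_S)$. Every candidate has a direct or bad column. Lemma 4 with $b=j$ gives:

**(Q)** If there is a direct column, or a bad column with target $i$ and $w_j\ne0$, then $\rho_2\ge1$.

Take a block $C$ with target $\tau$, and let $U$ be the sum of the other blocks. Then
$$(U\oplus\mathbb Re_\tau,\ \mathrm{graph}\,\lambda_C)\tag{3}$$
is a splitting of $\mathbb R^{S\cup\{\tau\}}$. Constraints of its union are constraints of the candidate, and the bad columns of $C$ project outside this union.

Lemma 3(b) applies to (3) if $|S|\le4$, if $\dim C=1$, or if $\dim U\le1$. It also applies if $S=\{1<\dots<5\}$ and $e_5\in U$, after deleting coordinate 5, a projection that is injective on $C$. For all these blocks, candidates with a bad column are negligible. Discarding them fixes $\lambda_C$.

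If this covers all blocks, at most one candidate remains. It has a direct column, so (Q) finishes the proof.

### C.3 The Last Block

There remains one block $C\ni e_5$, with $|S|=5$ and $q=\dim C\in\{2,3\}$. By symmetry, its target is $i$. Only $\lambda=\lambda_C=\sum_t\lambda_tz_t$ varies. Forms on $C$ are evaluated at a column $w$ through $w_S$. Lemma 1 gives:

**(∗)** Either there is a direct column, or neither $w_i$ nor $w_j$ is linear on the columns of $C$.

**Strata.** For a column of $C$, put $\delta_m(w)=w_i^m-\lambda(w)^m$. Stratify $\lambda$ by which of the equations $\lambda(w)=w_i$ and $\lambda(w)=-w_i$ hold, and fix a nonempty stratum. Let $W_0\subseteq C$ be spanned by the $w_S$ with $\delta_2(w)=0$, and $W_1$ by the others. The stratum is Zariski open in an affine space of dimension $r=q-\dim W_0$. We claim that
$$\dim W_1+\rho_2\ge r+1.\tag{4}$$

- If $W_0,W_1\ne0$, they intersect nontrivially because $C$ is a block. Hence $\dim W_1\ge r+1$.
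- If $W_0=0$, then $\dim W_1=r$ and all columns of $C$ are bad. By (∗) and (Q), $\rho_2\ge1$.
- If $W_1=0$, then $r=0$, and $w_i$ is linear by Lemma 5(a). By (∗) and (Q), $\rho_2\ge1$.

**Constraints.** Call a form on $C$ *reachable* if it is the restriction of an observable form in $x_S$ that vanishes on $U$. Let $J_m$ be the space of forms $\sum_{b\in S}c_bx_b^m$ that vanish on $U$. Such a form is determined by its restriction to $C$, because entrywise powers of a unit triangular basis still form a basis. We identify the two. In particular, $J_1$ consists of all linear forms on $C$.

Suppose $g_m\in J_m$ for $1\le m<k$, and $\sum_m\lambda^{k-m}g_m$ is reachable, with extension $H$. Then $\sum_mx_i^{k-m}g_m-H$ is a constraint. Its value at a column of $C$ is
$$\sum_m\delta_{k-m}(w)\,g_m(w).\tag{5}$$
Every cubic $x_b^2\ell$ with $b\in S$ and $\ell\in J_1$ is reachable. Hence so is every cubic monomial in the $z_t$, except possibly $z_1z_2z_3$.

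**Case 1: $q=2$, or some $x_b|_C$ involves at least two of the $z_t$.** All cubics are reachable. For $q=3$, this follows by multiplying $x_b^2$ by the third variable. Applying (5) to $\lambda^2\ell$ gives the values $\delta_2(w)\ell(w)$ for every $\ell$. Thus $\rho_3\ge\dim W_1$, and (4) and Lemma 2 finish this case.

**Case 2: $q=3$, and each $x_b|_C$ is a multiple of one $z_t$.** Now $J_m\subseteq\mathrm{span}(z_1^m,z_2^m,z_3^m)$. Since $\dim U=2$, we have $\dim J_2\ge2$ and $\dim J_3\ge1$.

Every form of degree at least 3 in two of the $z_t$ is reachable. Indeed, it is observable. Deleting coordinate 5 is injective on $U$ and maps $(U,C)$ to a splitting into two planes. Lemma 3(a) then cancels the form on $U$ without changing it on $C$.

*Case 2a: some $\lambda_t=0$.* For $t'\ne t$, the form $\lambda^{k-1}z_{t'}$ is reachable. By (5), every bad column off the $z_t$-axis is detected in all degrees $4,6,\dots,16$. Outside a negligible family there are no such columns, and this leaves at most one $\lambda$ with $\lambda_t=0$.

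For this $\lambda$, there is a direct column or a bad column on the axis. The former is detected by (Q). If the latter were undetected in degree 2, Lemma 4 applied to (3) with $b=v_t$ would give $\lambda(e_{v_t})=\lambda_t\ne0$. So $\rho_2\ge1$, as required.

*Case 2b: all $\lambda_t\ne0$.* Let $\omega\in C$ have coordinates $(1/\lambda_1,1/\lambda_2,1/\lambda_3)$. The coefficient of $z_1z_2z_3$ in $\lambda^2\ell$ is $2\lambda_1\lambda_2\lambda_3\,\ell(\omega)$. Applying (5) to the forms $\ell$ with $\ell(\omega)=0$ gives
$$\rho_3\ge\dim(W_1+\mathbb R\omega)-1.$$
By (4), the part of the stratum where $\omega\notin W_1$ is negligible. Also $\rho_2+\rho_3\ge r$ throughout, so every semialgebraic subset of dimension less than $r$ is negligible. Finally, $\rho_3>r$ if $\dim W_1\ge r+2$.

We may therefore assume that $\omega\in W_1$ on the whole stratum and that $\dim W_1=\min(r+1,3)$. We treat each value of $r$.

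**Suppose $r\ge2$.** Then $W_1=C$, and it suffices to show that $\rho_4\ge1$ off a lower-dimensional subset. Take $0\ne g\in J_3$. The form $\lambda g$ is reachable and gives the values $\delta_1(w)g(w)$. We are done unless $g$ vanishes at every column of $C$ with $\delta_2\ne0$.

In that event, the real zero set of $g$ spans $C$, so all three coefficients of $g$ are nonzero. Then $g(a^{v_3})\ne0$, which forces $\delta_2(a^{v_3})=0$. Hence $W_0$ is the $z_3$-axis, $\lambda_3$ is constant, and $\lambda_1,\lambda_2$ are free.

Choose $0\ne g'=c_1z_1^2+c_2z_2^2\in J_2$ and set
$$\ell=\sum_{t=1}^2c_t\Big(\frac{4z_t}{\lambda_t}-\frac{\lambda}{\lambda_t^2}\Big).$$
Expanding the two-variable forms $(\lambda-\lambda_tz_t)^4$ shows that $6\lambda^2g'-\lambda^3\ell$ is reachable. By (5), we obtain the values $6\delta_2g'-\delta_3\ell$.

Evaluate at $a^{v_2}$, where $(z_1,z_2)=(0,1)$, and let $\lambda_2\to\infty$. The leading term is $-c_1\lambda_2^4/\lambda_1^2$ if $c_1\ne0$, and $-3c_2\lambda_2^2$ otherwise. The value is thus a nonzero rational function on the stratum, as required.

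**Suppose $r=0$.** Then $W_1=\mathbb R\omega$. The columns $a^{v_3}$ and $u=a^{v_2}$ have $z_1=0$, so they lie outside $W_1$ and have $\delta_2=0$. Let $w$ be a column spanning $W_1$. This contradicts Lemma 5(b) with $(p,v,o)=(v_2,v_3,i)$ and $(\mu,\mu')=(\lambda_2,\lambda_3)$.

**Suppose $r=1$.** Write $W_0=\ker\nu$ and $W_1=\ker\eta$, and let $T=\{t:\nu_t\ne0\}$. On the stratum, $\lambda=\lambda^0+s\nu$ and $\sum_t\eta_t/\lambda_t=0$. Expanding at $s=\infty$ gives
$$\sum_{t\notin T}\eta_t/\lambda_t^0=0,\qquad\sum_{t\in T}\eta_t/\nu_t=0.\tag{6}$$

If $T=\{t_0\}$, let $t<t'$ be the other indices. Then $W_0=\{z_{t_0}=0\}$, and (6) gives $W_1=\{\lambda_tz_t=\lambda_{t'}z_{t'}\}$. The column $a^{v_{t'}}$ lies outside $W_1$, so it has $\delta_2=0$ and lies in $W_0$. Choose columns $u,w$ of $C$ with $z_t\ne0$, $\delta_2(u)=0$ and $w_S\in W_1$. This contradicts Lemma 5(b) with $(p,v,o)=(v_t,v_{t'},i)$ and $(\mu,\mu')=(\lambda_t,\lambda_{t'})$.

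If $|T|\ge2$, then (6) shows that $\eta$ is supported in $T$ and has at least two nonzero entries. For $t'=\max T$, the column $a^{v_{t'}}$ lies outside $W_0$. It therefore lies in $W_1$, so $\eta_{t'}=0$. Hence $T=\{1,2,3\}$ and
$$W_0=\{z_3=\mu z_1+\mu'z_2\},\qquad W_1=\{\mu z_1=\mu'z_2\},$$
where $(\mu,\mu')=-(\nu_1,\nu_2)/\nu_3$. The column $a^{v_2}$ lies outside $W_1$, so it lies in $W_0$. Choose columns $u$ in $W_0$ and $w$ in $W_1$, both with $z_1\ne0$. This contradicts Lemma 5(b) with $(p,v,o)=(v_1,v_2,v_3)$.

There are finitely many choices of targets and strata, so the candidates are negligible. ∎
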